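# A sharp noise limit for spiking at the crest in resonate-and-fire neurons near a center

Claude

*Autonomous unpublished manuscript*

**Abstract.** During the theta rhythm, hippocampal and entorhinal neurons fire near the crest of their membrane potential oscillation, although the baseline and the firing threshold move over a wide range. Makarenkov, Bezaire and Hasselmo proposed as a mechanism a resonate-and-fire neuron that is $\varepsilon$-close to a center and has weak resets. Their theorem concerns a constant threshold. We determine how much fluctuation the mechanism tolerates when the reset lowers both variables. First, for small $\varepsilon$, slow variations of threshold, baseline and frequency keep every spike near the crest after a bounded transient. The height of the threshold above the baseline may range over any fixed compact positive interval. Second, let the threshold be a Wiener process of bounded volatility $\sigma$, observed until it leaves such an interval, and let the neuron start at the trough of the grazing cycle. As $\varepsilon\to0$, the spike phases concentrate at the crest if and only if $\sigma=o(\varepsilon^{1/4})$. Third, in the same setting we find the limiting spike histogram for $\varepsilon\ll\sigma\ll1$. It is confined to the rising phase for $\sigma\ll\sqrt\varepsilon$, and it is Gaussian in the voltage slope for $\sigma\gg\sqrt\varepsilon$.

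## 1 Introduction

Intracellular recordings from the hippocampus show that spikes fall on the rising flank of the theta oscillation, close to its crest (Kamondi et al. 1998; Harvey et al. 2009). In entorhinal grid cells this preference survives large changes of baseline and amplitude (Domnisoru et al. 2013). The spike threshold itself varies considerably in vivo (Fontaine et al. 2014). Spikes also keep their place on the intracellular oscillation while they precess relative to the field potential (O'Keefe and Recce 1993; Harvey et al. 2009). A threshold applied to a prescribed wave does not behave in this way, since lowering the threshold moves the first spike down the flank.

Makarenkov et al. (2025) proposed an explanation based on the resonate-and-fire neuron of Izhikevich (2001). Their subthreshold system is an $\varepsilon$-perturbation of a center, and their resets are small. For a constant threshold they showed that a stable spiking cycle bifurcates from the orbit that grazes the threshold. The effect of fluctuations, which motivates the model, was examined by simulation with a Wiener threshold.

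In the present paper we solve the fluctuation problem for this model in the limit of small $\varepsilon$, for resets that lower both variables. Theorem 1 bounds the phase of every spike after a transient, for any continuous threshold that stays in a fixed positive range and does not fall too fast. It allows a moving baseline, a moving frequency and nonlinear centers. Theorems 2 and 3 treat a Wiener threshold up to its exit from such a range, with the neuron started on the grazing cycle. Theorem 2 shows that, among bounded volatilities, locking to the crest holds exactly for $\sigma=o(\varepsilon^{1/4})$. In particular, it fails as $\varepsilon\to0$ for every fixed noise level. Theorem 3 gives the limiting spike histogram for $\varepsilon\ll\sigma\ll1$.

Grazing is usually studied through return maps near one orbit (Nordmark 1991; see Coombes et al. 2012 for neurons). Stochastic versions of these maps were derived by Simpson et al. (2013) and, for a random switching manifold, by Simpson and Kuske (2018). The latter work freezes the manifold during each passage and leaves aside noise that causes many crossings in a short time. Such repeated crossings are what produces the exponent $1/4$ here. Related work treats firing phases of noisy one-dimensional models (Baxendale and Mayberry 2009), first passage to a stochastic threshold (Braun et al. 2015), small-noise expansions for impulsive systems (Khan and Pahlajani 2026), and deterministic dynamic thresholds (Bartłomiejczyk et al. 2026).

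The closest probabilistic work is Knight's (2001) model of an inert particle pushed by Brownian local time. Knight computed its escape velocity, and the Rayleigh law in our Lemma 5 is the counterpart for discrete resets. Banerjee et al. (2019) added gravity and found a Gaussian stationary velocity. The relation between Rayleigh reflection and Gaussian velocities is classical in kinetic theory; see also Barnes et al. (2019). We show that this mechanism arises in the neuron, and we control it over an unbounded number of oscillations while the threshold moves by an amount of order one.

## 2 Methods

We use the model of Makarenkov et al. (2025) with a continuous moving threshold $\theta(t)$:

$$\dot v=\varepsilon m_1v+k_1h+\varepsilon mv^2,\qquad \dot h=k_2v+\varepsilon m_2h,\tag{1}$$

$$v\to v+\varepsilon\bar v,\quad h\to h+\sqrt\varepsilon\,\bar h\qquad\text{if } v(t^-)=\theta(t).\tag{2}$$

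Throughout,

$$k_1>0,\quad k_2<0,\quad \bar v<0,\quad \bar h<0.\tag{3}$$

The constants $m,m_1,m_2$ are arbitrary, so the origin may be a stable or an unstable focus. Solutions are right-continuous and start below the threshold.

Put $\omega=\sqrt{-k_1k_2}$, $T_0=2\pi/\omega$, $x=v$, $y=k_1h/\omega$ and $x+iy=re^{i\phi}$. Let $t_1<t_2<\dots$ be the spike times, that is, the times of the resets. The *phase* of the $j$th spike is

$$\varphi_j=\arctan\frac{y_j}{\theta(t_j)},\qquad y_j=y(t_j^-).\tag{4}$$

The voltage slope at the spike is $\omega y_j+O(\varepsilon)$. Thus the phase is zero at the crest, positive on the rising flank and negative on the falling flank.

We write $[z]_\pm=\max(\pm z,0)$. The letters $c,C$ denote positive constants, independent of $\varepsilon$, that may change from line to line.

### 2.1 Locking to the crest under slow fluctuations of any size

Consider the more general system

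$$\dot x=\Omega y+p,\quad \dot y=-\Omega x+q;\qquad (x,y)\to(x-\delta_j,\,y-\kappa_j)\ \text{ when } x(t_j^-)=\theta(t_j).\tag{5}$$

Fix $0<a<b$ and $M\ge1$. The quantities $\Omega,p,q,\delta_j,\kappa_j$ may depend on time and state in any way, provided that

$$\Omega,\ \frac{\delta_j}{\varepsilon},\ \frac{\kappa_j}{\sqrt\varepsilon}\in\Big[\frac1M,M\Big],\qquad |p|+|q|\le\mu\qquad\text{while } r\le 2b.\tag{6}$$

System (1)–(2) is the case

$$\Omega=\omega,\quad \delta_j=\delta:=\varepsilon|\bar v|,\quad \kappa_j=\kappa:=\sqrt\varepsilon\,k_1|\bar h|/\omega,\quad |p|+|q|\le C\varepsilon(r+r^2).$$

Let $L=4\pi M+1$. We measure recent falls of the threshold by

$$\Delta_\ell(t)=\max\{\theta(t')-\theta(t''):\ [t-L]_+\le t'\le t''\le t,\ t''-t'\le\ell\}.$$

**Theorem 1.** *There are $c,C>0$, depending only on $a,b,M$, with the following property. Assume (6) with $\varepsilon,\mu\le c$. Let $\theta:[0,\infty)\to[a,b]$ be continuous, with $\Delta_{\sqrt\varepsilon}(t)\le c\sqrt\varepsilon$ for all $t$. Then every solution of (5) with $x(0)\le0$ and $r(0)\le b$ stays in $r<2b$, and every spike with $t_j\ge L$ satisfies*

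$$|\varphi_j|\le C\left(\sqrt{\varepsilon+\mu+\Delta_L(t_j)}+\frac{\Delta_{\sqrt\varepsilon}(t_j)}{\sqrt\varepsilon}\right).\tag{7}$$

*If $r(0)\le\theta(0)$, then (7) holds for all spikes.*

The proof uses the following lemma, which says that a late spike requires a fast fall of the threshold. All lemmas are proved in Appendix A.

**Lemma 1.** *Under the assumptions of Theorem 1, if $r\le2b$ on $[0,t_j)$, then $t_j>\sqrt\varepsilon$ and*

$$[y(t_j)]_-\le C\Big(\sqrt\varepsilon+\mu+\varepsilon^{-1/2}\max_{t_j-\sqrt\varepsilon\le t\le t_j}\big(\theta(t)-\theta(t_j)\big)\Big).\tag{8}$$

**Proof of Theorem 1.** We work up to and including the first time at which $r\ge2b$. Spike times cannot accumulate before then, because $y$ and $\dot y$ are bounded and each spike lowers $y$ by at least $\sqrt\varepsilon/M$.

**Step 1:** *Three geometric facts.*

- **(G1)** Between spikes, $|\dot r|\le\mu$ and $|\dot\phi+\Omega|\le\mu/r$.
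- **(G2)** Every spike decreases $\phi$. A spike after which $y\ge0$ also decreases $r$.
- **(G3)** Whenever the trajectory is on the positive $x$-axis, $r\le\theta$.

Fact (G1) is (5) in polar coordinates. The first part of (G2) is the inequality $x\kappa_j>y\delta_j$, which holds for small $\varepsilon$. The second part holds because such a spike decreases both $|x|$ and $|y|$. Fact (G3) follows from $x\le\theta$.

**Step 2:** *The amplitude is clipped once per turn.* Let $w(t)=[y(t)]_-$ at spike times and $w(t)=0$ otherwise. We claim that, for $t\ge4\pi M$,

$$r(t)\le\max_{t-4\pi M\le t'\le t}\sqrt{\theta(t')^2+w(t')^2}+4\pi M\mu.\tag{9}$$

First, the window contains a time at which $r\le\sqrt{\theta^2+w^2}$. This is clear if $r<a/2$ somewhere in it. Otherwise (G1) and (G2) show that $\phi$ decreases by at least $2\pi$ in the window. The trajectory then meets the positive $x$-axis or jumps across it, and either event gives such a time.

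From that time on, $r$ grows at rate at most $\mu$. It can jump upward only at a spike that leaves $y<0$, and right after such a spike $r\le\sqrt{\theta^2+w^2}$ again. This proves (9). For $t<4\pi M$ the same argument gives (9) with the window $[0,t]$ and with $r(0)$ included in the maximum.

**Step 3:** *Bounding the phase.* By (8) and (9), $r<3b/2$ if $c$ is small enough. So the level $2b$ is never reached.

Now let $t\uparrow t_j$ in (9), and use $y_j^2=r(t_j^-)^2-\theta(t_j)^2$. Together with (8), this gives

$$y_j^2\le 2b\,\Delta_L(t_j)+C\big(\sqrt\varepsilon+\mu+\varepsilon^{-1/2}\Delta_{\sqrt\varepsilon}(t_j)\big)^2+C\mu .$$

Since $|\varphi_j|\le|y_j|/a$, estimate (7) follows. If $r(0)\le\theta(0)$, including $r(0)$ does not change the maximum in (9), so no transient is needed. ∎

### 2.2 A Wiener threshold: the sharp limit and the spike histogram

We return to (1)–(3). Fix $0<a<v_{th}<b$, and let

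$$\theta(t)=v_{th}+\sigma B(t),\qquad (v,h)(0)=(-v_{th},0).\tag{10}$$

Here $B$ is a standard Wiener process with filtration $(\mathcal F_t)$, and $\sigma=\sigma(\varepsilon)>0$ is bounded. The initial point is the trough of the grazing cycle. Let $t_*$ be the exit time of $\theta$ from $(a,b)$, and let $N$ be the number of spikes before $t_*$. The proofs show that the solution exists up to $t_*$ with probability tending to 1.

We call the firing *crest-locked* if, for every $\eta>0$,

$$\frac{\#\{j\le N:\ |\varphi_j|>\eta\}}{\max(N,1)}\to0\quad\text{in probability as }\varepsilon\to0 .$$

**Theorem 2.** *For system (1)–(3) with (10) and bounded $\sigma$, the firing is crest-locked if and only if $\sigma\varepsilon^{-1/4}\to0$.*

The histogram of the spikes is described by two constants,

$$\gamma^2=\frac{\bar h}{2|k_2|\bar v}\cdot\frac{\sigma^2}{\sqrt\varepsilon}\quad(\gamma>0),\qquad \beta=\sigma\sqrt{T_0}.\tag{11}$$

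Let $\mathcal R$ have the Rayleigh law, $\mathbb P(\mathcal R>z)=e^{-z^2/2}$ for $z\ge0$. Let $\zeta_1,\zeta_2,\dots$ be standard normal variables, independent of each other and of $\mathcal R$. For $\theta>0$, let $\mathcal U_\theta$ be the square root of the first positive term of the sequence

$$\gamma^2\mathcal R^2+2\theta\beta(\zeta_1+\dots+\zeta_i),\qquad i=1,2,\dots\tag{12}$$

Let $F_\theta$ be the distribution function with density

$$f_\theta(y)=\frac1{\gamma\sqrt{\pi/2}+\mathbb E\,\mathcal U_\theta}\times\begin{cases}e^{-y^2/(2\gamma^2)},&y\le0,\\ \mathbb P(\mathcal U_\theta>y),&y>0.\end{cases}\tag{13}$$

**Theorem 3.** *For system (1)–(3) with (10), assume that $\sigma\to0$ and $\sigma/\varepsilon\to\infty$. Then $N\to\infty$ in probability, and the following empirical distributions over $j\le N$ converge weakly in probability.*

*(a) The distribution of $F_{\theta(t_j)}(y_j)$ converges to the uniform law on $[0,1]$.*

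*(b) If $\sigma/\sqrt\varepsilon\to\infty$, the distribution of $y_j/\gamma$ converges to the standard normal law.*

*(c) If $\sigma/\sqrt\varepsilon\to0$, the distribution of $y_j/\sqrt{2\theta(t_j)\beta}$ converges to the law with density $\mathbb P(\mathcal H>z^2)/\mathbb E\sqrt{\mathcal H}$ on $z>0$. Here $\mathcal H$ is the ladder height of the walk $\zeta_1+\dots+\zeta_i$, that is, its first positive value.*

To formulate the lemmas, rescale time so that $\omega=1$. This replaces $\sigma$ by $\sigma/\sqrt\omega$ and changes none of $x,y,\delta,\kappa,\gamma,\beta$. With $\tau=\delta/\kappa$, which is of order $\sqrt\varepsilon$, formula (11) becomes

$$\sigma^2=2\tau\gamma^2,\qquad \beta=\sigma\sqrt{2\pi}.$$

In Lemmas 2–5 we assume that $\sigma$ is bounded, $\sigma/\varepsilon\to\infty$, and $\varepsilon$ is small. Put

$$s=\sqrt\sigma+\gamma,\qquad R=(\sigma/\varepsilon)^{1/3}.$$

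The number $s$ will be the typical size of $y_j$, and $R$ is a cutoff. Let $\hat t$ be the first time at which $\theta\notin(a/2,2b)$ or $r\ge2R$. We consider the solution only for $t\le\hat t$. There it satisfies (5) with $\Omega=1$ and $|p|+|q|\le\mu:=C\varepsilon R^2$. Direct computation gives

$$\mu+\delta=o(\sigma),\qquad \mu+\kappa+\tau=o(s),\qquad \tau R\to0,\qquad s/R=O(\varepsilon^{1/12}).\tag{14}$$

Since $\tau R\to0$, facts (G1)–(G3) remain valid, and so does (9) with $M=1$.

We group the spikes into *bursts*. Put $S_0=S_0'=0$ and $U_0=W_0=0$. Burst $n$ starts at the first spike time $S_n$ after $S'_{n-1}$. It ends at the first later time $S_n'$ at which $x=a/4$. Its incoming velocity is $U_n=y(S_n^-)$. Its outgoing speed $W_n$ is the value of $[y]_-$ right after its last spike. If burst $n$ does not start by time $\hat t$, we put $S_n=\infty$ and $U_n=W_n=0$.

We also use the *restarted system*. It begins at time 0 with a spike that opens burst 0, and $S_0',U_0,W_0$ then refer to that burst. Its initial data are deterministic and may depend on $\varepsilon$, subject to $\theta(0)\to\theta_0\in[a,b]$ and $r(0^-)\le R$. Lemmas 2–4 apply to both systems. The symbols $O_P$ and $o_P$ have their usual meaning, and $\Rightarrow$ denotes convergence in law.

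**Lemma 2.** *Let $g=a/8$ and $G=2b+1$. The following hold up to time $\hat t$.*

*(a) Between spikes $\dot y\ge-G$, and during a burst $\dot y\le-g$. In particular, burst $n$ has at most $([U_n]_++W_n)/\kappa$ spikes.*

*(b) A burst lasts at most $2\pi$, and $S_{n+1}-S_n'\ge1$. Moreover, $r(S_n')\le\sqrt{\theta(t')^2+W_n^2}+2\pi\mu$ for some $t'\in[S_n,S_n']$.*

*(c) If $n\ge1$ and $U_n<0$, then $r\le\theta$ at some time in $(S'_{n-1},S_n)$ that lies within $4|U_n|/a$ of $S_n$.*

**Lemma 3.** *Let $\Lambda_0=\mu+G\tau+\kappa$, which is $o(s)$. For $w\ge0$,*

$$\mathbb P(W_n>w+\Lambda_0\mid\mathcal F_{S_n})\le\exp\Big(-\frac{w^2-[U_n]_-^2}{2\gamma^2}\Big).\tag{15}$$

*For all $n,\ell\ge1$,*

$$\mathbb E\big([U_n]_-^\ell\mid\mathcal F_{S'_{n-1}}\big)\le C_\ell\,\sigma^{\ell/2},\qquad \mathbb E\big(W_n^\ell+|U_{n+1}|^\ell\mid\mathcal F_{S'_{n-1}}\big)\le C_\ell\, s^\ell.\tag{16}$$

*For the initial condition (10), also $\mathbb E|U_1|^\ell\le C_\ell s^\ell$.*

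**Lemma 4.** *If $\sigma\to0$, then $\hat t\to\infty$ in probability. For each fixed $n\ge1$, $S_n=O_P(1)$ and $[U_n]_-=o_P(\sqrt\sigma)$.*

Along a subsequence we may assume that $\gamma/s\to\gamma_0\in[0,1]$. Then $\sigma/s^2\to\alpha:=(1-\gamma_0)^2$. Let $\mathcal U^0$ and $F^0$ be given by (12)–(13) with $(\gamma,\beta,\theta)$ replaced by $(\gamma_0,\alpha\sqrt{2\pi},\theta_0)$. If $\gamma_0=0$, the density is zero on $y<0$.

**Lemma 5.** *In the restarted system, let $U_0/s\to u\in[0,\infty)$.*

*(a) We have $W_0/s\Rightarrow\gamma_0\mathcal R$. For every bounded uniformly continuous $\Psi$,*

$$\frac\kappa s\sum_{j\in\text{burst }0}\Psi(y_j/s)=\int_{-W_0/s}^{U_0/s}\Psi(z)\,dz+o_P(1).\tag{17}$$

*All but $o_P(s/\kappa)$ of these spikes occur in $[0,d]$, for a deterministic $d\to0$.*

*(b) If also $\sigma\to0$, then $U_1/s\Rightarrow\mathcal U^0$.*

Thus a burst forgets the velocity with which it began and sends the trajectory away with a Rayleigh speed.

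**Proof of Theorem 3.** It suffices to argue along a subsequence on which $\gamma/s$ converges.

**Step 1:** *The cutoff is not reached.* The law of $\sigma^2t_*$ does not depend on $\varepsilon$, so $t_*\le\varepsilon^{-2}$ with probability tending to 1. By Lemma 2(b), at most $\varepsilon^{-2}+1$ bursts start by that time. By (14) and (16) with $\ell=36$, we have $\mathbb P(W_n>R/2)\le C\varepsilon^3$. Hence, with probability tending to 1, all these bursts have $W_n\le R/2$.

On this event, (9) gives $r\le2b+R/2+4\pi\mu<R$ up to $\min(t_*,\hat t)$. Therefore $t_*<\hat t$, and $r<R$ on $[0,t_*]$. This step does not use $\sigma\to0$.

**Step 2:** *Continuity of the limit law.* Almost surely no term of (12) vanishes. So $\mathcal U_\theta$ is almost surely continuous at any given $(\gamma,\beta,\theta)$ with $(\gamma,\beta)\ne(0,0)$.

Given that a standard normal variable exceeds a nonnegative level, its mean excess is at most $\mathbb E|\zeta_1|$. Hence $\mathbb E\,\mathcal U_\theta^2\le2\gamma^2+C\theta\beta$. It follows that $\mathcal U_\theta$, and therefore the density (13), depend continuously on the parameters in $L^1$. By scaling, $F_\theta(sz)\to F^0(z)$ uniformly in $z$ as $\varepsilon\to0$ and $\theta\to\theta_0$. Also,

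$$A(\theta_0):=\gamma_0\sqrt{\pi/2}+\mathbb E\,\mathcal U^0$$

is continuous and positive on $[a,b]$.

**Step 3:** *The mean contribution of a burst.* Fix $\psi\in C[0,1]$ and put

$$\xi_n=\frac\kappa s\sum_{j\in\text{burst }n}\psi\big(F_{\theta(t_j)}(y_j)\big).$$

By Lemma 2(a), $|\xi_n|\le C(|U_n|+W_n)/s$.

Consider the restarted system with arbitrary admissible data. For $n=2,3$, Lemmas 3 and 4 give

$$U_n=O_P(s),\qquad [U_n]_-=o_P(s),\qquad \theta(S_n)=\theta_0+o_P(1).$$

Lemma 5 holds for every sequence of initial data satisfying its assumptions. By compactness and the strong Markov property, it therefore applies at the times $S_2$ and $S_3$. Part (b) at $S_2$ gives $U_3/s\Rightarrow\mathcal U^0$. Part (a) at $S_3$ gives $W_3/s\Rightarrow\gamma_0\mathcal R$. The threshold changes by $O_P(\sigma)$ during a burst, so (17) and Step 2 give

$$\xi_3=\int_{-W_3/s}^{0}\psi(F^0(z))\,dz+\int_0^{U_3/s}\psi(F^0(z))\,dz+o_P(1).$$

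All terms are bounded in $L^2$ by (16). Hence

$$\mathbb E\xi_3\to\int_{-\infty}^0\psi(F^0(z))\,\mathbb P(\gamma_0\mathcal R>-z)\,dz+\int_0^\infty\psi(F^0(z))\,\mathbb P(\mathcal U^0>z)\,dz .$$

By (13), this limit equals $A(\theta_0)\int\psi(F^0)\,dF^0=A(\theta_0)\int_0^1\psi$.

The initial data were arbitrary, so the convergence is uniform in them. For the original system we conclude that

$$\mathbb E(\xi_n\mid\mathcal F_{S_{n-3}})=A(\theta(S_{n-3}))\int_0^1\psi+o(1)\tag{18}$$

on the event $\{S_{n-3}<t_*,\ r(S_{n-3}^-)\le R\}$. The error has a deterministic bound that is uniform in $n\ge4$.

**Step 4:** *Summing over a random number of bursts.* For $n\ge4$ let $\bar\xi_n=\xi_n-\mathbb E(\xi_n\mid\mathcal F_{S_{n-3}})$. The variable $\xi_n$ is $\mathcal F_{S_{n+1}}$-measurable. So along each residue class modulo 4, the $\bar\xi_n$ are martingale differences. Their variances are bounded by Lemma 3. Doob's inequality on dyadic blocks, and Chebyshev's inequality for the second term below, give

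$$\mathbb P\left(\sup_{n\ge n_0}\frac1n\Big(\Big|\sum_{i=4}^n\bar\xi_i\Big|+\frac{|U_n|+W_n}{s}\Big)>\eta\right)\le\frac{C}{\eta^2n_0}.\tag{19}$$

Let $n_*$ be the number of bursts that start before $t_*$. Since $t_*\to\infty$ in probability, Lemma 4 shows that $n_*\to\infty$, and hence $N\to\infty$, in probability. We use (19) at $n=n_*$. Its second term controls the last burst, which may be interrupted by $t_*$. The first three bursts contribute $O_P(1)$. With Step 1 and (18), we obtain

$$\frac\kappa s\sum_{j\le N}\psi\big(F_{\theta(t_j)}(y_j)\big)=\Big(\int_0^1\psi\Big)\sum_{n=4}^{n_*}A(\theta(S_{n-3}))+o_P(n_*).$$

Divide by the same identity for $\psi\equiv1$. Since $A\ge c>0$, part (a) follows.

**Step 5:** *The two extreme cases.* If $\sigma/\sqrt\varepsilon\to\infty$, then $\gamma_0=1$, $\alpha=0$ and $\mathcal U^0=\mathcal R$. So $F^0$ is the standard normal distribution function. If $\sigma/\sqrt\varepsilon\to0$, then $\gamma_0=0$, $\alpha=1$ and $(\mathcal U^0)^2=2\theta_0\sqrt{2\pi}\,\mathcal H$. Parts (b) and (c) now follow from (a) and the uniform convergence in Step 2. ∎

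**Proof of Theorem 2.** By passing to subsequences, it suffices to prove locking in Cases 1 and 2 below, and its failure in Cases 3 and 4.

**Case 1:** $\sigma=O(\varepsilon)$. With probability tending to 1, $t_*\le\sigma^{-3}$. By the Gaussian tail bound and a union bound, with probability tending to 1 the threshold varies by at most $\sigma^{3/4}$ on every subinterval of $[0,\sigma^{-3}]$ of length $L$. Apply Theorem 1 with $\theta$ frozen after $t_*$. Since $r(0)=\theta(0)$, it gives $|\varphi_j|\le C\varepsilon^{1/4}$ for all $j\le N$.

**Case 2:** $\sigma/\varepsilon\to\infty$ and $\gamma\to0$. Then $s\to0$. By Step 2 above, the laws $F_\theta$ concentrate at 0, uniformly in $\theta\in[a,b]$. Theorem 3(a) gives locking.

**Case 3:** $\sigma\to0$ and $\gamma\ge c>0$. By Theorem 3(b), the fraction of spikes with $|y_j|>\gamma$ tends to $\mathbb P(|\zeta_1|>1)>0$. These spikes have $|\varphi_j|>\arctan(c/b)$.

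**Case 4:** $\sigma\to\sigma_0>0$. Then $s\to\infty$. Choose a compact interval $I\subset(a,b)$ with $v_{th}$ in its interior. For small $c$, with probability bounded below, $\theta$ stays in $I$ on $[0,2\pi]$ and lies below $v_{th}-c$ on $[\pi-1,\pi+1]$. By (G1) and (G3), this forces $S_1<2\pi$. So the $\mathcal F_{S_1}$-measurable event

$$\mathcal A=\{S_1<2\pi,\ \theta\in I\text{ on }[0,S_1]\}$$

has probability bounded below. On it, $U_1=O(1)=o(s)$. Given $\mathcal A$, we have $S_1+d<t_*$ with probability tending to 1. Lemma 5(a) with $\Psi\equiv1$ then gives $\kappa N\to\infty$ in conditional probability.

On the other hand, each burst has at most $2/\kappa+1$ spikes with $|y_j|\le1$. By Step 1 and Lemma 2(b), only $O_P(1)$ bursts start before $t_*$. So on $\mathcal A$ the fraction of spikes with $|\varphi_j|>\arctan(1/b)$ tends to 1 in probability. ∎

**Remark 1.** Theorems 2 and 3 also hold for $d\theta=\sigma\,dB+\sigma^2D(\theta)\,dt$, where $D$ is a fixed Lipschitz function. This includes an Ornstein–Uhlenbeck threshold with fixed stationary variance. Indeed, by Brownian scaling, the Girsanov density on $\mathcal F_{t_*}$ is a positive variable whose law does not depend on $\varepsilon$. So the same sequences of events have probability tending to 0 under both laws.

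## 3 Results

### 3.1 Slowly varying threshold, baseline and frequency

Consider

$$\dot v=k_1(t)h+\varepsilon f_1,\qquad \dot h=k_2(t)\big(v-v_b(t)\big)+\varepsilon f_2,$$

with the reset (2) applied at $v=v_{th}(t)$. Assume that $k_1$, $-k_2$ and $v_{th}-v_b$ stay in compact subintervals of $(0,\infty)$. Assume also that $f_1,f_2$ are uniformly bounded when $(v-v_b,h)$ is bounded. The substitution

$$x=v-v_b,\qquad y=\sqrt{-k_1/k_2}\,h,\qquad \theta=v_{th}-v_b$$

gives (5) with $\Omega=\sqrt{-k_1k_2}$.

If $k_1,k_2,v_b,v_{th}$ all have Lipschitz constant $\lambda$, then $\mu\le C(\varepsilon+\lambda)$. For small $\varepsilon$ and $\lambda$, and initial data as in Theorem 1, we obtain

$$|\varphi_j|\le C\sqrt{\varepsilon+\lambda}\qquad\text{for all }t_j\ge L .$$

Only the speed of the fluctuations has to be small, and not their size.

Nonlinear centers are covered too. Let $\dot v=k_1h$ and $\dot h=-V'(v)$, with $V$ smooth, $V(0)=0$, $V''(0)>0$ and $vV'(v)>0$ for $v\ne0$. The coordinates $x=\operatorname{sign}(v)\sqrt{2V(v)}$ and $y=\sqrt{k_1}\,h$ give (5) with $\Omega=\sqrt{k_1}\,V'(v)/x$. Theorem 1 applies whenever these coordinates cover the disc $r\le2b$.

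### 3.2 Firing on every oscillation

Theorem 1 locates the spikes but does not say that they occur. The next statement does.

**Corollary 1.** *In (1)–(3), let $\theta:[0,\infty)\to[a,b]$ be continuous and vary by at most $\lambda\varepsilon$ on every time interval of length $2T_0$, where*

$$0\le\lambda<\frac{\pi(m_1+m_2)}{\omega}\,a+\bar v .\tag{20}$$

*For small $\varepsilon$, every solution with $v(0)\le0$ and $0<r(0)\le b$ eventually fires on every oscillation. The spikes then come in groups of at most $C$, consecutive groups are $T_0+O(\sqrt\varepsilon)$ apart, and $|\varphi_j|\le C\sqrt\varepsilon$. Each spike advances the oscillation by the angle $\kappa/\theta(t_j)+O(\varepsilon^{3/2})$.*

**Proof.** The phase bound is (7). The advance follows by expanding

$$\arctan\frac{y_j}{\theta(t_j)}-\arctan\frac{y_j-\kappa}{\theta(t_j)-\delta}.$$

Between spikes, $\dot\phi=-\omega+O(\varepsilon)$ and

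$$\dot r=\varepsilon r\,(m_1\cos^2\phi+m_2\sin^2\phi+mr\cos^3\phi).$$

So a period without spikes increases $r$ by $\varepsilon r\big(\pi(m_1+m_2)/\omega+O(\varepsilon)\big)$. By (20), $m_1+m_2>0$. Since $r<2b$, there are infinitely many spikes.

After a spike at $t_j\ge L$, we have $r\ge\theta(t_j)+\varepsilon\bar v$. If no further spike occurred, the trajectory would meet the positive $x$-axis at time $t_j+T_0+O(\sqrt\varepsilon)$. By (20) it would have $r>\theta$ there, contrary to (G3). Thus each later interspike interval is $O(\sqrt\varepsilon)$ or $T_0+O(\sqrt\varepsilon)$.

Finally, each spike decreases $\phi$ by at least $c\sqrt\varepsilon$. So at most $C$ spikes fit in one passage through the window $|\phi|\le C\sqrt\varepsilon$. ∎

Makarenkov et al. (2025) use the parameters

$$k_1=0.18,\quad k_2=-1,\quad m_1=0.645,\quad m_2=-0.35,\quad m=0.3,\quad \bar h=-1,\quad \bar v=-2.$$

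They obtain a locally stable one-spike cycle for a constant threshold in $(0.9156,\,1.035)$. For these parameters and small $\lambda$, Corollary 1 applies to a threshold that wanders over any interval $[a,b]$ with $a>0.9156$.

### 3.3 The regimes of Wiener noise

Theorems 2 and 3 give the following picture as $\varepsilon\to0$.

| Volatility | Distribution of the spikes | Crest-locked |
|---|---|---|
| $\sigma=O(\varepsilon)$ | all phases tend to 0 | yes |
| $\varepsilon\ll\sigma\ll\varepsilon^{1/2}$ | ladder law on the rising flank, width $\sqrt\sigma$ | yes |
| $\sigma\asymp\varepsilon^{1/2}$ | two-sided law (13), width $\varepsilon^{1/4}$ | yes |
| $\varepsilon^{1/2}\ll\sigma\ll\varepsilon^{1/4}$ | Gaussian, width $\sigma\varepsilon^{-1/4}$ | yes |
| $\varepsilon^{1/4}\lesssim\sigma\ll1$ | $\theta\tan\varphi$ Gaussian with variance $\gamma^2\gtrsim1$ | no |

For the parameters above, $\gamma=\tfrac12\sigma\varepsilon^{-1/4}$ in the original time units. The noisy simulations of Makarenkov et al. (2025) use $\sigma=0.005$ and $\varepsilon=0.08$, so $\sigma/\varepsilon\approx0.06$ and $\gamma\approx0.005$. The locking seen there is consistent with the first row, although our results are asymptotic and do not certify a particular value of $\varepsilon$.

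## 4 Discussion

Locking to the crest in this model does not require a stable periodic orbit. Near a center the amplitude is almost neutral. Once per turn, the resets clip any excess over the current threshold, and too little growth occurs within one period to undo the clipping. This is why a small parameter can control fluctuations of order one.

The same resets produce precession. In the setting of Corollary 1, the spikes advance the oscillation by an angle of order $\sqrt\varepsilon$ per cycle, whereas the smooth perturbation contributes only $O(\varepsilon)$. Over about $\varepsilon^{-1/2}$ cycles, the spikes therefore move earlier by an angle of order one relative to a reference rhythm of frequency $\omega$. Throughout, they stay within $O(\sqrt\varepsilon)$ of the intracellular crest. This agrees qualitatively with the recordings of Harvey et al. (2009).

The limit of the mechanism comes from the roughness of the threshold. A Wiener threshold can catch up with a voltage that is already falling, and each resulting reset of $h$ makes the voltage fall faster. The burst thus puts energy into the oscillation. The threshold acts as a thermal wall whose temperature $\gamma^2$ is set by the noise and by the ratio of the two components of the reset. Once $\gamma$ is of order one, the oscillation returns to the threshold transversally and is cut off on its rising flank. The voltage trace then has a corner at each burst in place of a rounded crest.

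Our results concern the phase of the spikes and do not assert one spike per oscillation. In the range of Theorem 3, the mean number of spikes per burst is of order $s/\sqrt\varepsilon$, which diverges, and oscillations without spikes may occur. We have not determined how often they occur. It would also be of interest to learn how a refractory period, which limits the length of bursts, changes the critical exponent.

## Appendix A Proofs of lemmas

**Proof of Lemma 1.** Since $x(0)\le0$ and $\dot x$ is bounded, $t_j>\sqrt\varepsilon$ for small $\varepsilon$. Put $w=-y_j$, and let $D$ be the maximum in (8). As $\kappa_j\le M\sqrt\varepsilon$, it suffices to bound $w$. We may assume that $w>4M\mu$.

Let $t_0$ be the smallest time in $[t_j-\sqrt\varepsilon,t_j)$ such that $y\le-w/2$ on $[t_0,t_j)$. On that interval, $\dot x\le-w/(4M)$. If $n$ spikes occur in $(t_0,t_j)$, then

$$D\ge\theta(t_0)-\theta(t_j)\ge x(t_0)-x(t_j^-)\ge\frac{w(t_j-t_0)}{4M}+\frac{n\varepsilon}{M}.$$

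If $t_0=t_j-\sqrt\varepsilon$, this gives $w\le4MD/\sqrt\varepsilon$. Otherwise $y(t_0^-)\ge-w/2$, so $y$ falls by at least $w/2$ between $t_0^-$ and $t_j^-$. Hence

$$w/2\le(n+1)M\sqrt\varepsilon+(2bM+\mu)\sqrt\varepsilon.$$

Since $n\le MD/\varepsilon$, estimate (8) follows. ∎

**Proof of Lemma 2.** Part (a) follows from $\dot y=-x+q$, since $x\le2b$ always and $x\ge a/4$ during a burst.

During a burst, $|\phi|<\pi/2$ and $\dot\phi\le-1/2$. With (G2), this bounds the duration by $2\pi$. After the last spike, $x\ge a/2-\delta$. If $y\le0$ there, take $t'$ to be the time of that spike. If $y>0$, then $x=r\cos\phi$ can decrease by at most $2\pi\mu$ before the trajectory reaches the $x$-axis. So it reaches the axis before the burst ends, and we take that time as $t'$. In both cases (G1) and (G3) give the bound on $r(S_n')$.

The burst thus ends in the fourth quadrant. During the next unit of time, $\phi$ decreases within $(-\pi,0)$, so $x\le a/4+\mu$ and no spike occurs. For the initial condition (10), $r(0)=\theta(0)$ and $x<0$ on $[0,1]$. This proves (b).

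For (c), follow the trajectory backward from $S_n$. It reaches the positive $x$-axis within time $2\arctan(2|U_n|/a)\le4|U_n|/a$. Meanwhile $x\ge a/2-\pi\mu>a/4$, so this happens after $S'_{n-1}$. Now apply (G3). ∎

**Proof of Lemma 3.** *Step I: a supermartingale.* During burst $n$, put

$$X=\theta-x\ge0,\qquad z=[-y-\mu-G\tau]_+,\qquad \Phi=\exp\Big(\frac{z^2/2-zX/\tau}{\gamma^2}\Big).$$

The process $z$ is nondecreasing, and $\Phi=1$ while $z=0$. Between spikes, when $z>0$, we have $0\le\dot z\le G$ and

$$dX=\sigma\,dB-(y+p)\,dt,\qquad -(y+p)\ge z+G\tau .$$

By Itô's formula and $\sigma^2=2\tau\gamma^2$, the drift of $\Phi$ is at most

$$\frac{\Phi}{\gamma^2}\Big(zG-\frac{z(z+G\tau)}{\tau}+\frac{z^2}{\tau}\Big)=0 .$$

At a spike, $X$ jumps from $0$ to $\tau\kappa$, and $z$ jumps to some $z'\in[z,z+\kappa]$. The numerator of the exponent changes by $(z'^2-z^2)/2-z'\kappa\le0$.

So $\Phi$, stopped at the end of the burst or at $\hat t$, is a nonnegative supermartingale. Just before any spike it equals $e^{z^2/(2\gamma^2)}$. In particular, it starts at or below $e^{[U_n]_-^2/(2\gamma^2)}$. If $W_n>w+\Lambda_0$, then $z>w$ just before the last spike. The maximal inequality gives (15).

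*Step II: the overshoot.* Let $Z=r-\theta$, and let $\rho\ge S'_{n-1}$ be a stopping time. We claim that, on $\{\rho<S_n\}$,

$$\mathbb P\big(S_n<\infty,\ Z(S_n^-)>[Z(\rho)]_++(i+1)\sigma\ \big|\ \mathcal F_\rho\big)\le(1-p_0)^i,\qquad i\ge1,\tag{A1}$$

where $p_0=\mathbb P(\max_{[0,4\pi]}|B|\le1/3)$.

The process $Z$ is continuous on $[\rho,S_n)$. Suppose that it reaches a level $[Z(\rho)]_++i\sigma$ with $i\ge1$. With conditional probability $p_0$, the threshold then stays within $\sigma/3$ of its current value for a time $4\pi$. Since $\mu=o(\sigma)$, during that time $Z$ stays positive and below the next level for as long as no spike occurs. By (G1) and (G3), $Z$ cannot stay positive for a time $4\pi$ without a spike. So $S_n$ or $\hat t$ occurs before the next level is reached. Iterating gives (A1).

*Step III: moments.* Below, $J\ge1$ denotes variables whose conditional moments are bounded by constants. At a spike, $y_j^2=Z(Z+2\theta)$. So $Z(t_j^-)$ is comparable to $\chi(|y_j|)$, where $\chi(w)=\min(w,w^2)$.

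Let $\rho$ be the first time from $S'_{n-1}$ on at which $Z\le0$. If $U_n<0$, then $\rho<S_n$ by Lemma 2(c). So (A1) gives $\chi([U_n]_-)\le C\sigma J$, and hence $[U_n]_-\le C\sqrt\sigma J$. This proves the first bound in (16). With (15), it also bounds the moments of $W_n$.

By Lemma 2(b),

$$Z(S_n')\le C\chi(W_n)+\operatorname{osc}_{[S_n,S_n+2\pi]}\theta+2\pi\mu .$$

Applying (A1) from $\rho=S_n'$, we get $\chi(|U_{n+1}|)\le C\chi(W_n)+C\sigma J$. Hence $|U_{n+1}|\le C(W_n+\sqrt\sigma J)$, which completes (16). For the initial condition (10), $Z(0)=0$, and (A1) bounds $U_1$ directly. ∎

**Proof of Lemma 4.** Fix $K$. At most $K+1$ bursts start in $[0,K]$. By (G1) and (G2), up to $\min(K,\hat t)$ we have

$$r\le\max\big(R,\ 2b+\max_{n\le K}W_n\big)+\mu K.$$

By Lemma 3, $W_0\le R+O_P(s)$ and $W_n=O_P(s)$ for $n\ge1$. So $r\le R+o_P(R)$. The threshold moves by $O_P(\sigma)$ on $[0,K]$. Hence $\mathbb P(\hat t\le K)\to0$.

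Suppose that $S_{n-1}=O_P(1)$, and let $\tilde B(t)=B(S_{n-1}+t)-B(S_{n-1})$. Almost surely there is an interval of length $4\pi$, after time $2\pi$, on which $\tilde B\le\min_{[0,2\pi]}\tilde B-1$. The position of the first such interval has a law that does not depend on $\varepsilon$.

Right after the last spike of burst $n-1$, we have $r\ge\theta-\delta$. The same holds at time 0 for the initial condition (10). Since $\mu+\delta=o(\sigma)$, with probability tending to 1 the absence of a new spike would give $r>\theta$ throughout the interval just found. This contradicts (G1) and (G3). So $S_n=O_P(1)$.

Finally, suppose that $U_n<0$. By Lemma 2(c) and (16), $Z\le0$ at a time within $O_P(\sqrt\sigma)=o_P(1)$ before $S_n$. Since $B$ is uniformly continuous on bounded intervals and $\mu=o(\sigma)$, we get $Z(S_n^-)=o_P(\sigma)$. Hence $[U_n]_-^2=o_P(\sigma)$. ∎

**Proof of Lemma 5.** Put $d=\sqrt{\tau\min(s,1)}$, so that $\tau\ll d\ll\min(s,1)$. Let $\Lambda=Gd+\mu=o(s)$. By Lemma 2(b), all spikes in $[0,d]$ belong to burst 0. The threshold moves by $o_P(1)$ on this interval, so the first paragraph of the preceding proof gives $\mathbb P(\hat t\le d)\to0$.

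Number the spikes $0=t_1<t_2<\dots$. Up to time $d'=\min(d,\hat t)$, Lemma 2(a) gives

$$0\le U_0-(j-1)\kappa-y_j\le\Lambda,\qquad \dot x\ge U_0-j\kappa-\Lambda\ \text{ on }(t_j,t_{j+1}).\tag{A2}$$

Let $Y'$ be the value of $y$ right after the last spike in $[0,d]$. Let $Y$ be its value right after the last spike of the burst, which occurs at a time $\bar t$. Then $-Y'\le-Y\le W_0$.

*Step I: the incoming velocity is removed by time $d$.* Fix $\eta>0$, and suppose that $Y'>\eta s$ and $\hat t>d$. By (A2), $\dot x\ge\eta s-\Lambda$ on $[0,d]$. There are at most $U_0/\kappa$ spikes in this interval, and together they lower $x$ by at most $\tau U_0$. So for small $\varepsilon$,

$$\sigma B(d)\ge x(d)-x(0^-)\ge(\eta s-\Lambda)d-\tau U_0\ge\eta sd/2 .$$

This event has probability tending to 0, because $\sigma^2/(s^2d)\le2\tau/d\to0$. If $\gamma_0=0$, then (15) gives $W_0=o_P(s)$, so $Y'$ and $Y$ are $o_P(s)$ as well.

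*Step II: the lower bound when $\gamma_0>0$.* Fix $w>0$. Put

$$n=\lceil(U_0+ws)/\kappa\rceil,\qquad c_j=[j\kappa+\Lambda-U_0]_+,\qquad \nu=(\tau d)^{-1/2}.$$

By (A2), from $t_j$ until $\min(t_{j+1},d')$ the gap $\theta-x$ is at most

$$\delta+c_j(t-t_j)+\sigma\big(B(t)-B(t_j)\big).$$

Let $D_j$ be the time this process takes to reach zero. Then $\min(t_{j+1},d')\le\min(t_j,d')+D_j$. The first-passage formula for Brownian motion with drift (Karatzas and Shreve 1991, §3.5.C) gives

$$\mathbb E\big(e^{-\nu D_j}\mid\mathcal F_{t_j}\big)=\exp\Big(-\frac{\delta}{\sigma^2}\Big(c_j+\sqrt{c_j^2+2\nu\sigma^2}\Big)\Big)\ge\exp\Big(-\frac{\kappa c_j}{\gamma^2}-\frac\kappa\gamma\sqrt{\nu\tau}\Big).$$

If $t_j\ge d'$, take $D_j=0$, for which the lower bound is trivial. We have $\kappa\sum_{j\le n}c_j\le(ws+\Lambda+2\kappa)^2/2$. Conditioning successively, we obtain

$$\mathbb P(t_{n+1}\le d)+\mathbb P(\hat t\le d)+e^{-\nu d}\ \ge\ \mathbb E\,e^{-\nu\min(t_{n+1},d')}\ \ge\ \exp\Big(-\frac{(ws+\Lambda+2\kappa)^2}{2\gamma^2}-\frac{n\kappa}{\gamma}\sqrt{\nu\tau}\Big).$$

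Here $\nu d\to\infty$, $\nu\tau\to0$ and $n\kappa/\gamma$ is bounded. Also, $t_{n+1}\le d$ implies $Y'<-ws$. Therefore

$$\liminf\mathbb P(-Y'>ws)\ge e^{-w^2/(2\gamma_0^2)}.$$

*Step III: proof of (a).* Inequality (15) gives the matching upper bound for $W_0$. So in all cases the ordered variables $-Y'/s\le-Y/s\le W_0/s$ have the same limit law, that of $\gamma_0\mathcal R$. Their differences therefore tend to 0 in probability.

By Lemma 2(a), at most $(Y'-Y)/\kappa=o_P(s/\kappa)$ spikes of the burst occur after $d$, and

$$\bar t\le d+(Y'-Y)/g=o_P(s).\tag{A3}$$

By (A2), the remaining values $y_j/s$ lie within $o(1)$ of a grid of mesh $\kappa/s$ that runs from $U_0/s$ to $Y'/s+o(1)$. The left side of (17) is thus a Riemann sum up to $o_P(1)$. This proves (a).

*Step IV: proof of (b).* By Lemma 4, $S_1=O_P(1)$ and $[U_1]_-=o_P(s)$. So it suffices to find the limit law of $U_1^2/s^2$.

We have $r(\bar t)^2=(\theta(\bar t)-\delta)^2+Y^2$. On $[\bar t,S_1)$, the quantity $r^2$ changes by $O_P(\mu(1+s))=o_P(s^2)$. Hence, uniformly on that interval,

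$$\frac{r(t)^2-\theta(t)^2}{s^2}=\Big(\frac{Y'}{s}\Big)^2-2\alpha\theta_0\big(B(t)-B(\bar t)\big)+o_P(1).\tag{A4}$$

At $t=S_1^-$ the left side equals $U_1^2/s^2$. If $\alpha=0$, the limit law is that of $\mathcal R^2=(\mathcal U^0)^2$, as required.

Let $\alpha>0$, so that $s\to0$. By (A3) and (A4), the time $\bar t$, the angle $\phi(\bar t)$ and the phase of the spike at $S_1$ are all $o_P(1)$. By (G1) and Lemma 2(b), $S_1=2\pi i_*+o_P(1)$ for a tight integer $i_*\ge1$. Before that, the trajectory crosses the positive $x$-axis at times $2\pi i+o_P(1)$ for $1\le i<i_*$. Put

$$\Xi_i=(Y'/s)^2-2\alpha\theta_0\big(B(d+2\pi i)-B(d)\big).$$

By (A4) and (G3),

$$\Xi_i\le o_P(1)\ \text{ for }1\le i<i_*,\qquad \Xi_{i_*}=U_1^2/s^2+o_P(1).$$

The variable $Y'$ is $\mathcal F_d$-measurable, so it is independent of the increments that appear in $\Xi_i$. The finite-dimensional laws of $(\Xi_i)$ therefore converge to those of the sequence (12) with parameters $(\gamma_0,\alpha\sqrt{2\pi},\theta_0)$. Almost surely no term of that sequence vanishes. So, with probability tending to 1, $i_*$ is the first index with $\Xi_i>0$. Hence $U_1^2/s^2\Rightarrow(\mathcal U^0)^2$. ∎
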